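\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diver}{\operatorname{div}}

\begin{document}
\title{Space-time metamorphosis of rough images on unstructured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Metamorphosis on Unstructured Meshes}
\institute{}
\maketitle

\begin{abstract}
We analyse the space-time finite element method of Bock and Cotter for image
metamorphosis on quasi-uniform simplicial meshes, with a periodic spatial
domain, strongly imposed images and conforming velocities. For images of
dimension at least two we identify a class of unstructured meshes, called skew,
into which every mesh can be moved by a small perturbation. On skew meshes the
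discrete minimal energy exceeds the exact one by an explicit boundary term, up
to constant factors and a vanishing error. For images with edges sampled at mesh
resolution this term does not tend to zero, whatever the polynomial degree. The
discrete minimizers nevertheless converge along subsequences to exact geodesics
for all square integrable images, provided the velocities are uniformly bounded
and piecewise constant on a much coarser time grid. Both results rest on a
regularity estimate across streamlines that holds only after discretization. For
a fixed smooth velocity it also gives the exact $L^2$ order $k/(2k+2)$ of degree
$k$ elements for images with edges.
\keywords{Shape analysis \and Metamorphosis \and Least-squares finite elements.}
\end{abstract}

\section{Introduction}

\emph{Metamorphosis} \cite{TY1,TY2} compares two images by letting one flow into
the other, charging both for the deformation and for the change of intensity
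along streamlines. It returns a geodesic, used for registration and
interpolation, and a distance. Bock and Cotter \cite{BC} proposed to compute
these in an Eulerian frame with one finite element mesh of space-time, in part
because such a mesh may be unstructured. They left open the convergence of the
resulting optimisation problem, and named a substitute for elliptic regularity
as the main difficulty for fixed velocity. In their experiment with a
discontinuous image the energy error does not decay and the $L^2$ error has a
small fractional order. Since images generally have edges, we ask what the
method computes on an unstructured mesh when the images are not smooth.

We need some notation to describe the answer. Let
$\omega=\mathbb R^d/\mathbb Z^d$, $\Omega=(0,1)\times\omega$,
$\Gamma_j=\{j\}\times\omega$ and $\Gamma=\Gamma_0\cup\Gamma_1$. The template and
target form one function $g=(I_0,I_1)\in L^2(\Gamma)$. We write $\|\cdot\|_S$
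for the norm of $L^2(S)$, omitting $S=\Omega$, and
$D=D_u=\partial_t+u\cdot\nabla$, where $\nabla$ is the spatial gradient. Given a
Sobolev space $V$ of vector fields and $\sigma>0$, the squared metamorphosis
distance is
\begin{equation}\label{problem}
\E=\min_{u,\;I|_\Gamma=g}E(u,I),\qquad
E(u,I)=\frac12\int_0^1\|u\|_V^2\dd t+\sigma^{-2}\|D_uI\|^2,
\end{equation}
and the minimizers are called \emph{geodesics}. The method restricts $I$ to
continuous piecewise polynomials of degree $k$ on a quasi-uniform mesh of size
$h$, with boundary values $g_h\to g$. We also allow $u$ to be restricted to a
conforming discrete set, and denote the minimum by $\E_h$. As in \cite{BC},
minimizing over $I$ is the \emph{inner problem} and over $u$ the \emph{outer
problem}. In terms of spatial Fourier coefficients, summed over both images, put
\begin{equation}\label{Bh}
\B_h=\frac1h\sum_{\xi\in\mathbb Z^d}\min(1,h|\xi|)^{k+1}|\hat g_h(\xi)|^2 .
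\end{equation}
For $d\ge2$ we call a mesh \emph{skew} if nearby disjoint facets cut the time
slices in uniformly non-parallel hyperplanes (definition \ref{def:skew}). Every
mesh becomes skew after its interior vertices are moved by a small fraction of
$h$. Under assumption \ref{ass} below, we prove the following.

\begin{enumerate}
\item \emph{The distance} (theorem \ref{thm:distance}). On skew meshes
\[
c\,\B_h-o(1)\le\E_h-\E\le C\,\B_h+o(1),\qquad c>0,
\]
so the computed distance converges to the exact one if and only if $\B_h\to0$.
This holds even if the velocity is not discretized at all. For images with edges
sampled at mesh resolution, $\B_h\simeq1$ for every $k$. For rougher images
$\E_h$ can tend to infinity.
\item \emph{The geodesics} (theorem \ref{thm:geodesics}). Suppose the discrete
velocities obey a speed limit that all exact geodesics satisfy, and are
piecewise constant with time step $\tau\to0$, $h/\tau\to0$. On skew meshes the
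discrete minimizers then converge strongly, along subsequences, to exact
geodesics for \emph{all} $L^2$ images. If $\B_h$ is bounded, the same is true on
all quasi-uniform meshes.
\item \emph{The forward operator} (theorems \ref{thm:reg}--\ref{thm:rate}). On
skew meshes the streamline derivative of a finite element function controls its
smoothness across streamlines. As a result the inner problem is stable from
$L^2(\Gamma)$ to $L^2(\Omega)$ for bounded velocities. For a smooth velocity and
images with edges, sampled as above, its error is of exact order $h^{k/(2k+2)}$.
An example with $d=1$ shows that quasi-uniformity alone does not give stability.
\end{enumerate}
Section \ref{sec:inner} treats the inner problem and section \ref{sec:outer} the
outer problem. Section \ref{sec:summary} lists what remains open.

We compare these results with earlier work. Geodesics exist by \cite{TY2}; see
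\cite{HSY} for an Eulerian treatment when $d=1$. Time discretizations based on
deformation maps are known to $\Gamma$-converge \cite{BER,ENR}, and there
minimizers converge together with their energies. That route is not available
here, because the energies have the wrong limit or none. For least-squares
advection, the error estimates of \cite{BCh,BG} concern smooth solutions.
Fractional orders for discontinuous solutions were measured in \cite{DMMO}, and
other formulations were designed for such solutions in \cite{KMM,LZ}. We know of
no earlier proof of $L^2$ stability, or of the exact order, for the standard
method. For elliptic equations $L^2$ boundary data are handled by duality
\cite{Berggren}, which requires the regularity that is missing here. That a
non-aligned mesh stiffens an anisotropic problem is familiar from locking
\cite{BS} and from multigrid \cite{YXZ}. We also borrow superapproximation from
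\cite{NS}, the comparison of neighbouring polynomials from ghost penalty methods
\cite{LO}, and the use of specially aligned meshes as counterexamples from
\cite{Peterson}.

\section{Variational Space-time Method}

We fix $k\ge1$, put $m=k+1$ and $\bar t=\min(t,1-t)$, and consider a sequence of
discretizations with $h\to0$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $V=H^s(\omega)^d$ with $s>d/2+1$ and $s\ge m$.
\item Each mesh is a conforming triangulation of $\Omega$ by simplices of
diameter at most $h$ that contain a ball of radius $\rho h$. The space $G_h$
consists of the continuous piecewise polynomials of degree at most $k$.
\item $g_h$ is the trace of a function in $G_h$, and $g_h\to g$ in $L^2(\Gamma)$.
\item $V_h\subset V$ are closed subspaces whose orthogonal projections converge
strongly to the identity. The set $U_h$ consists of the $u\in L^2([0,1],V_h)$
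that are constant on the intervals of a uniform partition of step $\tau\to0$ and
satisfy $\|u(t)\|_V\le R$. Here $R$ is fixed and
$\sqrt2\,\sigma^{-1}\|I_1-I_0\|_\omega\le R\le\infty$. We allow $\tau=0$, meaning
no discretization in time.
\end{enumerate}
\end{assumption}

The discrete problem is
\[
\E_h=\min\{E(u,v):u\in U_h,\ v\in G_h,\ v|_\Gamma=g_h\},
\]
and the minimum is attained by the direct method. The choice $s=3$, $k=1$,
$V_h=V$, $\tau=0$, $R=\infty$ corresponds to the semi-discrete problem of
\cite{BC}. We write $\pi_h$ for the orthogonal projection of $L^2([0,1],V)$ that
averages over time steps and projects onto $V_h$. It preserves the speed limit
$R$ and converges strongly to the identity.

For a facet $F$, let $\nu_F\in\mathbb R^{1+d}$ be a unit normal and
$n_F\in\mathbb R^d$ its spatial part.

\begin{definition}[Skew meshes]\label{def:skew}
Let $d\ge2$. The meshes are \emph{skew} if there is $\eta>0$, independent of
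$h$, such that $|n_F\wedge n_{F'}|\ge\eta$ whenever $F$ and $F'$ are disjoint
facets that do not meet $\Gamma$ and are at distance at most $8h$.
\end{definition}

Appendix A shows how to make any mesh skew. Throughout, $h$ is small enough and
the constants in $\lesssim$ and $\simeq$ are independent of $h$. We freely use
inverse inequalities and the equivalence of norms of polynomials on sets of size
comparable to $h$. We write $\Pi$ for nodal interpolation and $Q$ for the
Scott--Zhang operator \cite{SZ}, which enlarges supports by at most $2h$ and
satisfies
\begin{equation}\label{SZ}
h^{-1}\|w-Qw\|+|w-Qw|_{H^1(\Omega)}+h^{-1/2}\|w-Qw\|_\Gamma
\lesssim h^k|w|_{H^m(\Omega)}.
\end{equation}
Finally, $\Lambda$ is the spatial Fourier multiplier with symbol
\[
\lambda(\xi)=\min(h^{-1},h^k|\xi|^m),
\]
so that $\B_h=\langle\Lambda g_h,g_h\rangle_\Gamma$. If $Pf$ is the truncation of
$f$ to the frequencies $|\xi|\le1/h$, then
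\begin{equation}\label{trunc}
h^{-1}\|f-Pf\|_\omega+h^k|Pf|_{H^m(\omega)}\simeq\|\Lambda f\|_\omega .
\end{equation}

\subsection{Inner Problem}\label{sec:inner}

\subsubsection{Analytical Solution}

Let $\varphi_t$ be the flow of $u\in L^2([0,1],V)$. We use two standard facts,
see \cite[Chapter 3]{BCD} and \cite{Younes}.
\begin{itemize}
\item The map $\varphi_r\circ\varphi_t^{-1}$ is bi-Lipschitz, and composition
with it is bounded on $L^2(\omega)$ and $H^m(\omega)$, with constants controlled
by $|\int_t^r\|u\|_V|$.
\item If $u_n\rightharpoonup u$ in $L^2([0,1],V)$, the flows and their inverses
converge in $C([0,1],C^1)$.
\end{itemize}
Put $I^\flat(t,y)=I(t,\varphi_t(y))$. The admissible images in \eqref{problem}
form the graph space $G(u)=\{I:I^\flat\in W\}$, where
$W=H^1([0,1],L^2(\omega))$. We have $(DI)^\flat=\partial_tI^\flat$, and so
\begin{equation}\label{lagr}
\|DI(t)\|_\omega^2=\int_\omega|\partial_tI^\flat|^2\det\nabla\varphi_t\dd y .
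\end{equation}
Minimizing on each streamline gives the solution $\Hs g=\Hs^ug$ of the inner
problem found in \cite{BC}. With
$\gamma_t=\int_0^t(\det\nabla\varphi_r)^{-1}\dd r$,
\begin{equation}\label{exact}
(\Hs g)^\flat=I_0+\frac{\gamma_t}{\gamma_1}(I_1\circ\varphi_1-I_0),\qquad
\|D\Hs g\|^2=\int_\omega\frac{|I_1\circ\varphi_1-I_0|^2}{\gamma_1}\dd y .
\end{equation}
Both expressions, the first with values in $W$, are continuous under weak
convergence of $u$ and strong convergence of $g$. In particular geodesics exist.
Reparametrizing time shows that their energy density is constant. It equals
$\E\le\sigma^{-2}\|I_1-I_0\|_\omega^2$, so every geodesic obeys the speed limit
$R$.

Let $\Hs_hg_h=\Hs_h^ug_h$ minimize $\|Dv\|$ over $v\in G_h$ with trace $g_h$. The
functions $D\Hs_hg_h$ and $D\Hs f$, for any $f\in L^2(\Gamma)$, are orthogonal to
$De$ whenever $e\in G_h$ vanishes on $\Gamma$. Hence for every $p\in G_h$
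\begin{equation}\label{split}
\Hs_hg_h=p+e+\Hs_h(g_h-p|_\Gamma),\qquad
\|e\|\lesssim\|De\|\le\|D(p-\Hs f)\|,
\end{equation}
where $e=\Hs_h(p|_\Gamma)-p$.

\subsubsection{Discrete Regularity}

By \eqref{exact}, the exact solution is no smoother across streamlines than its
data. Finite element functions behave differently in the following two
situations, in which we say that the mesh is \emph{transversal} to $u$.
\begin{itemize}
\item[(a)] The mesh is skew, and $\int_J\|u\|_V\le\kappa_0$ on every interval $J$
of length $16h$, for a small constant $\kappa_0$ fixed in the next proof.
\item[(b)] $d\ge1$, $u$ is Lipschitz on $\Omega$, and $|(1,u)\cdot\nu_F|\ge\eta$
on every interior facet. In this case constants also depend on the Lipschitz
norm of $u$.
\end{itemize}

\begin{theorem}[Discrete regularity]\label{thm:reg}
Let the mesh be transversal to $u$. For $v\in G_h$ and $t\in[0,1]$ put
\[
a(r)=\|Dv(r)\|_\omega^2+(1+\|u(r)\|_V^2)\|v(r)\|_\omega^2,\qquad
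A(t)^2=\frac1h\int_{|r-t|\le10h}a(r)\dd r,
\]
where time integrals are restricted to $[0,1]$. Then for $0<\eps\le1$,
\begin{equation}\label{reg}
\|\Lambda v(t)\|_\omega\lesssim A(t),\qquad
h\|\nabla v(t)\|_\omega\lesssim\eps\|v(t)\|_\omega+\eps^{-k}hA(t).
\end{equation}
\end{theorem}

\begin{proof}
Let $v_K$ be the polynomial that agrees with $v$ on the element $K$. For an
interior facet $F=K\cap K'$ put $j_F=\|v_K-v_{K'}\|_{K\cup K'}$. We first show
that
\begin{equation}\label{jumps}
\sum_{\operatorname{dist}(F,\{t\}\times\omega)\le h}j_F^2\lesssim h^3A(t)^2 .
\end{equation}

In case (b), let $\bar D$ be $D$ with $u$ frozen at a point of $F$. The
polynomial $v_K-v_{K'}$ vanishes on the hyperplane of $F$, which is transversal
to $\bar D$. Hence
\[
j_F\lesssim h\|\bar D(v_K-v_{K'})\|_{K\cup K'}\lesssim h\|\bar Dv\|_{K\cup K'}
\lesssim h\big(\|Dv\|_{K\cup K'}+\|v\|_{K\cup K'}\big),
\]
and \eqref{jumps} follows.

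In case (a) we show that the flow carries a piece of $F$ into the interior of
some element. A ball of radius comparable to $h$ about the barycentre of $F$
lies in $K\cup K'$. We also have $|n_F|\gtrsim1$. This follows from skewness if
$F$ does not meet $\Gamma$. If it does, it follows because the barycentre is at
distance $\gtrsim h$ from $\Gamma$. So there are a constant $c_1\in(0,1/4]$ and
an interval $J_F$ of length $c_1h$ with this property: for each $t_0\in J_F$
there is $(t_0,x_0)\in F$ such that $\{t_0\}\times B(x_0,2c_1h)$ lies in
$K\cup K'$ and is halved by $F$. Fix such a point, with $t_0\le1/2$ by symmetry.
Let $\Delta$ be the $(d-1)$-dimensional disc with centre $x_0$, radius $c_1h$ and
normal $n=n_F/|n_F|$.

Put $\Psi_r=\varphi_r\circ\varphi_{t_0}^{-1}$ and $z(r)=(r,\Psi_r(x_0))$. Let
$r_1=t_0+3h$, and let $r_2\le t_0+8h$ be the first later time with
$|z(r_2)-z(r_1)|=5h$. Let $\mathcal F_i$ be the set of facets within distance
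$h$ of $z(r_i)$. Definition \ref{def:skew} applies to every pair
$F_1\in\mathcal F_1$, $F_2\in\mathcal F_2$, so
\[
\eta\le|n_{F_1}\wedge n_{F_2}|\le|n_{F_1}\wedge n|+|n_{F_2}\wedge n| .
\]
Thus for one index $i$, all $F'\in\mathcal F_i$ satisfy
$|n_{F'}\wedge n|\ge\eta/2$. Put $y=\Psi_{r_i}(x_0)-x_0$. On the disc
$\{r_i\}\times(\Delta+y)$, the signed distance to the hyperplane of $F'$ is
affine with slope at least $\eta/2$. Its modulus is therefore at most $2\delta h$
only on a fraction $O(\delta)$ of the disc. The size of $\mathcal F_i$ is
bounded. So for a fixed small $\delta\le c_1$ there is $x_1\in\Delta$ such that
$\{r_i\}\times B(x_1+y,2\delta h)$ meets no facet. On this ball
$v(r_i,x)=q(x-y)$ for a polynomial $q$ of degree at most $k$.

Define $B=B(x_1,\delta h)$ and
\[
\kappa(t_0)=\int_{|r-t_0|\le8h}\|u\|_V\dd r,\qquad
Z(t_0,x)=\int_{|r-t_0|\le8h}|Dv(r,\Psi_r(x))|\dd r .
\]
Gronwall's inequality gives $|\Psi_{r_i}(x)-x-y|\lesssim\kappa h$ on $B$. This is
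less than $\delta h$ if $\kappa_0$ is small. Integrating along streamlines, we
obtain
\[
\|v(t_0)-q\|_B\le\|Z(t_0)\|_B+C\kappa\|q\|_B .
\]
For small $\kappa_0$ this implies
$\|v(t_0)-q\|_B\lesssim\|Z(t_0)\|_B+\kappa\|v(t_0)\|_B$. Since $F$ halves $B$,
the polynomials $v_K(t_0)-q$ and $v_{K'}(t_0)-q$ satisfy the same bound on
$B(x_0,2h)$. Subtracting them and integrating over $t_0\in J_F$ gives
\[
j_F^2\lesssim\int_{K\cup K'}(Z^2+\kappa^2v^2).
\]
For $|r-t_0|\le8h$ we have
$\|v(t_0)\|_\omega\lesssim\|v(r)\|_\omega+\|Z(t_0)\|_\omega$. Multiplying by
$\|u(r)\|_V$, integrating in $r$ and using the Cauchy--Schwarz inequality,
\[
\|Z(t_0)\|_\omega^2+\kappa(t_0)^2\|v(t_0)\|_\omega^2
\lesssim h\int_{|r-t_0|\le8h}a(r)\dd r .
\]
Summing over facets proves \eqref{jumps}.

Now let $w$ be the spatial convolution of $v$ with a smooth kernel, scaled to be
supported in $B(0,h)$, that reproduces polynomials of degree $k$. The set
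$K^*=K+\{0\}\times B(0,h)$ is convex. Every element meeting its interior is
therefore joined to $K$ through a bounded number of facets that meet $K^*$. On
$K$ we get
\[
|v-w|+h|\nabla(v-w)|+h^m|\nabla^mw|\lesssim\|v-v_K\|_{L^\infty(K^*)}
\lesssim h^{-(d+1)/2}\sum_{F\cap K^*\ne\emptyset}j_F .
\]
By \eqref{jumps}, the $L^2(\omega)$ norm of the left-hand side at time $t$ is
$\lesssim hA(t)$. The first estimate in \eqref{reg} follows from the definition
of $\lambda$. The second follows from $h|\xi|\le\eps+\eps^{-k}(h|\xi|)^m$ and
$\|w(t)\|_\omega\lesssim\|v(t)\|_\omega$. \qed
\end{proof}

\subsubsection{Stability}

For the rest of section \ref{sec:inner} we take $u\in L^\infty([0,1],V)$, and
constants may depend on a bound for this norm. For $v\in G_h$ and a function
$\chi$ of time,
\begin{align}
\|D\Pi(\chi v)-\chi Dv\|_K&\lesssim\|\chi'\|_{L^\infty(K)}\|v\|_K,\label{prod1}\\
\|D(\chi v-\Pi(\chi v))\|_K&\lesssim
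h\|\chi\|_{C^2}\big(\|Dv\|_K+\|\nabla v\|_K+\|v\|_K\big).\label{prod2}
\end{align}
For \eqref{prod1}, subtract a constant from $\chi$ and use an inverse
inequality. For \eqref{prod2}, let $\bar v$ be the mean of $v$ on $K$, apply
\eqref{prod1} to $v-\bar v$, and use the interpolation estimate for
$\chi\bar v$. We also need Hardy's inequality along streamlines. For
$\varrho=T+\bar t$ and $T,\beta>0$ it reads
\begin{equation}\label{hardy}
\int_\Omega\varrho^{-1-\beta}v^2\lesssim\beta^{-1}T^{-\beta}\|v\|_\Gamma^2
+\beta^{-2}\int_\Omega\varrho^{1-\beta}|Dv|^2 .
\end{equation}
It follows from one integration by parts for $v^\flat$ on each half of $[0,1]$.

We begin with an estimate that does not need transversality.

\begin{lemma}\label{lem:weak}
There is $\alpha>0$, independent of $h$, such that every $v=\Hs_hg_h$ satisfies
\[
\|v\|^2\lesssim T^\alpha\big(\|Dv\|^2+T^{-1}\|g_h\|_\Gamma^2\big),
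\qquad h\le T\le1 .
\]
\end{lemma}

\begin{proof}
Let $\varrho=T+\bar t$, $0<\alpha\le1/2$ and $X=\int\varrho^\alpha|Dv|^2$. Test
with $\Pi(\chi v)$, where $\chi=\varrho^\alpha-T^\alpha$. By \eqref{prod1} and
\eqref{hardy},
\[
X-T^\alpha\|Dv\|^2\le C\alpha X^{1/2}\Big(\int\varrho^{\alpha-2}v^2\Big)^{1/2}
\le C'\alpha\big(X+T^{\alpha-1}\|g_h\|_\Gamma^2\big),
\]
with $C'$ independent of $\alpha$. Choose $C'\alpha\le1/2$ to bound $X$, and
apply \eqref{hardy} once more. \qed
\end{proof}

\begin{theorem}[$L^2$ stability]\label{thm:stab}
If the mesh is transversal to $u$, then every $v=\Hs_hg_h$ satisfies
\[
\|v\|^2+\int_\Omega(h+\bar t)|Dv|^2\lesssim\|g_h\|_\Gamma^2 .
\]
\end{theorem}

\begin{proof}
Denote the left-hand side by $X$, and put $\mu=\|g_h\|_\Gamma^2$ and
$\varrho=h+\bar t$. Comparison with the extension of $g_h$ that vanishes at all
interior nodes gives $h\|Dv\|^2\lesssim\mu$.

Let $b=1+\|\diver u\|_{L^\infty}$ and $\chi=\cosh(b/2)-\cosh(b(t-1/2))$. Then
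$\chi\simeq\bar t$ and $-\chi''-\chi'\diver u\ge1$. Integration by parts gives
\[
\langle Dv,D(\chi v)\rangle=\int\chi|Dv|^2+\frac12\int\chi'D(v^2)
\ge\int\chi|Dv|^2+\frac12\|v\|^2-C\mu .
\]
Since $\langle Dv,D\Pi(\chi v)\rangle=0$, estimate \eqref{prod2} yields
\begin{equation}\label{Xest}
X\lesssim\mu+hX+h\sum_K\|Dv\|_K\|\nabla v\|_K .
\end{equation}
Put $\beta=1/m$ and $Y=h^\beta\int\varrho^{1-\beta}|Dv|^2$. The weight $\varrho$
varies by a bounded factor over times of order $h$. By Young's inequality, the
last term of \eqref{Xest} is therefore
\[
\lesssim Y+h^{2-\beta}\int\varrho^{\beta-1}|\nabla v|^2 .
\]
Apply \eqref{reg} at each time with $\eps=(h/\varrho)^\beta$. As
$\beta-1+2k\beta=1-\beta$,
\[
h^{2-\beta}\int\varrho^{\beta-1}|\nabla v|^2\lesssim
h^\beta\int\varrho^{-1-\beta}v^2+h^\beta\int\varrho^{1-\beta}(|Dv|^2+v^2)
\lesssim\mu+Y,
\]
where the last step uses \eqref{hardy} and $\varrho\le1$. H\"older's inequality
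gives $Y\le(h\|Dv\|^2)^\beta X^{1-\beta}$. Hence
$X\lesssim\mu+hX+\mu^\beta X^{1-\beta}$, which implies $X\lesssim\mu$. \qed
\end{proof}

\subsubsection{Convergence Rates}

We measure the smoothness of the images by
\[
\K(g,r)=\inf_f\big(\|g-f\|_\Gamma+r^m\|f\|_{H^m(\Gamma)}\big).
\]
We say that $g$ has \emph{order} $\theta\in(0,m)$ if $\K(g,r)\simeq r^\theta$ for
small $r$. It is then \emph{sampled at mesh resolution} if
$\|g-g_h\|_\Gamma\lesssim h^\theta$, as holds for the $L^2$ projection.

We say that $g$ \emph{has edges} if it is bounded and of bounded variation, and
in some ball it is continuous up to a $C^1$ hypersurface from both sides, with
different limits. Such $g$ has order $1/2$. The upper bound follows from
$\|g(\cdot+y)-g\|_\Gamma^2\lesssim|y|$ by mollification. For the lower bound,
centre $\simeq r^{1-d}$ disjoint balls of radius $r$ on the hypersurface. On
each, the $L^2$ distance from $g$ to the polynomials of degree $k$ is
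$\gtrsim r^{d/2}$. By the Bramble--Hilbert lemma, the sum of the squared
distances is $\lesssim\K(g,r)^2$.

\begin{theorem}[Exact order]\label{thm:rate}
Let $u\in C^\infty(\bar\Omega)^d$ be fixed, let the meshes be transversal to
$u$, and put $\ell=h^{k/(k+1)}$. Then
\[
\|\Hs g-\Hs_hg_h\|\lesssim\K(g,\ell)+\|g-g_h\|_\Gamma .
\]
If $g$ has order $\theta$ and is sampled at mesh resolution, then
$\|\Hs g-\Hs_hg_h\|\simeq\ell^\theta$. For images with edges this is
$h^{k/(2k+2)}$.
\end{theorem}

\begin{proof}
Write $I=\Hs g$, $I_h=\Hs_hg_h$, $N=\K(g,\ell)+\|g-g_h\|_\Gamma$ and
$M=(\frac14,\frac34)\times\omega$. Choose $f$ that attains $\K(g,\ell)$ up to a
factor two, and put $p=Q\Hs f$. By \eqref{exact},
$\|\Hs f\|_{H^m(\Omega)}\lesssim\|f\|_{H^m(\Gamma)}$. As $\ell^m=h^k$, estimate
\eqref{SZ} gives
\[
\|I-p\|+\|\Lambda p\|+\|D(p-\Hs f)\|+\|g_h-p\|_\Gamma\lesssim N .
\]
Apply theorem \ref{thm:stab} to the last term of \eqref{split}, and theorem
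\ref{thm:reg} to the last two terms. We obtain
\[
\|I-I_h\|+\|\Lambda I_h\|_M\lesssim N,
\]
which contains the upper bound.

For the lower bound, average the first identity in \eqref{exact} over
$(\frac14,\frac12)$ and over $(\frac12,\frac34)$. This gives a $2\times2$ system
for $I_0$ and $I_1\circ\varphi_1$, with smooth coefficients and determinant
bounded away from zero. Hence $g=SI$ for a linear operator $S$ that is bounded
from $L^2(M)$ to $L^2(\Gamma)$ and from $L^2((\frac14,\frac34),H^m(\omega))$ to
$H^m(\Gamma)$. Using $SPI_h$ in the definition of $\K$, together with
\eqref{trunc},
\[
(\eps\ell)^\theta\lesssim\K(g,\eps\ell)\lesssim\|I-I_h\|+(h+\eps^m)\ell^\theta,
\qquad0<\eps\le1 .
\]
Since $\theta<m$, a small fixed $\eps$ gives the claim. \qed
\end{proof}

\subsubsection{Examples for fixed $u$}

Example 0 of \cite{BC} transports an indicator function with $d=k=1$ and
$u=-0.2$. The usual triangulation of a square grid satisfies (b), so the exact
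order on it is $1/4$. The orders tabulated in \cite{BC} fluctuate around $0.2$.

Our second example shows that theorem \ref{thm:stab} needs a condition on the
mesh.

\begin{proposition}[Instability]\label{prop:unstable}
Let $d=k=1$ and $u=0$. There are meshes as in assumption \ref{ass} and
$g\in L^2(\Gamma)$, with $L^2$ projections $g_h$, such that $\|\Hs_hg_h\|$ is
unbounded.
\end{proposition}

\begin{proof}
Let $x=(x_1,x_2)$ be a smooth path in $[\frac12,1]\times[2,\frac52]$, and put
$x_0=0$ and $x_{i+3}=x_i+3$. For a large integer $M$ and $\delta=1/(3M)$, place
vertices at $(j\delta,\delta x_i(j\delta))$ and cut each quadrilateral along a
diagonal. For large $M$ the constant $\rho$ does not depend on the path. Take
nodal values $(0,1,1)$, repeated periodically, on $\Gamma_0$, and zero on
$\Gamma_1$. By uniqueness the nodal values $v_i$ of the solution have period
three in $i$.

Each triangle has one edge on a curve with index $i$, and one edge at constant
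time leading to a curve $i'=i\pm1$. Computing $\partial_tv$ from these two edges
shows that $6\|\partial_tv\|^2$ is a piecewise linear discretization, with
quadrature, of
\[
\int_0^1\sum_{i=0}^2\sum_{i'=i\pm1}|x_{i'}-x_i|
\Big(\dot v_i-\dot x_i\frac{v_{i'}-v_i}{x_{i'}-x_i}\Big)^2\dd t .
\]
With $\mathbf v=(v_0,v_1,v_2)$, completing the square turns the integrand into
$(\dot{\mathbf v}-L\mathbf v)^\top W_0(\dot{\mathbf v}-L\mathbf v)
+\mathbf v^\top W_1\mathbf v$, where
\[
W_0=\operatorname{diag}(x_{i+1}-x_{i-1}),\quad
(L\mathbf v)_i=\dot x_i\frac{v_{i+1}-v_{i-1}}{x_{i+1}-x_{i-1}},\quad
0\le W_1\lesssim|\dot x|^2 .
\]
This form is coercive on $H_0^1$. By Strang's lemma the nodal values converge
uniformly to its minimizer $\mathbf v$ as $M\to\infty$.

Let $\dot U=LU$, $U(0)=\mathrm{Id}$. Consider the rectangular loop through
$(1,2)$, $(\frac12,2)$, $(\frac12,\frac52)$, $(1,\frac52)$. On vectors with
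$v_0=0$, its sides act by adding in turn $-v_2/4$ to $v_1$, $-v_1/5$ to $v_2$,
$v_2/5$ to $v_1$, and $v_1/4$ to $v_2$. The whole loop adds
$\frac1{25}(v_1+v_2)(0,-1,1)$.

Let $x$ run $N$ times around this loop during $[0,\eps]$ and then stop. By moving
slowly in the variable $\log t$ we can arrange $\int t|\dot x|^2\dd t\le\eps$.
The matrices $U^{\pm1}$ are bounded in terms of $N$ alone. For
$y=U^{-1}\mathbf v$ and $p=U^\top W_0U\dot y$, the Euler--Lagrange equation is
$\dot p=U^\top W_1Uy$. On $[\eps,1]$ the function $y$ is affine with $y(1)=0$.
Hence for $t\le\eps$,
\[
|p(t)|\le C_N\Big(1+\int_t^\eps|\dot x|^2\Big)\max_{[0,\eps]}|y|,
\qquad\text{so}\qquad
\int_0^\eps|\dot y|\le C_N'\,\eps\max_{[0,\eps]}|y| .
\]
Thus $\mathbf v(\eps)\to(0,1-2N/25,1+2N/25)$ as $\eps\to0$. Choosing $N$, then
$\eps$, then $M$, we obtain meshes on which the norms of $g\mapsto\Hs_hg_h$ are
unbounded. The uniform boundedness principle completes the proof. \qed
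\end{proof}

\subsection{Outer Problem}\label{sec:outer}

Constants may now depend on $\sigma$ and $g$. We write $E_J$ for the energy
restricted to a set of times $J$. Suppose $J$ is an interval,
$u_h\rightharpoonup u$, and $v_h^\flat\rightharpoonup I^\flat$ in
$H^1(J,L^2(\omega))$, where each image is pulled back by its own flow. By
\eqref{lagr} and the convergence of the Jacobians,
\begin{equation}\label{lsc}
E_J(u,I)\le\liminf E_J(u_h,v_h),
\end{equation}
and the same holds for the two terms of $E_J$ separately.

\subsubsection{The Distance}

We first bound the cost of attaching given boundary values.

\begin{lemma}[Extension]\label{lem:ext}
Let $4h\le T\le1/4$. Every discrete trace $f_h$ has an extension $w_h\in G_h$,
supported in $\{\bar t\le T\}$, with
$\|\partial_tw_h\|^2\lesssim\langle\Lambda f_h,f_h\rangle_\Gamma
+T^{-1}\|f_h\|_\Gamma^2$.
\end{lemma}

\begin{proof}
It suffices to treat $\Gamma_0$. Let $\zeta$ be smooth, with $\zeta(0)=1$ and
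$\zeta=0$ on $[\frac12,\infty)$. Put $w(t)=\zeta(t/T)e^{-t\Lambda}Pf_h$ and
$\mu(\xi)=\lambda(\xi)+T^{-1}$. For $j\le m$,
\[
\int_0^1|\partial_t^j\hat w(t,\xi)|^2\dd t\lesssim\mu^{2j-1}|\hat f_h(\xi)|^2 .
\]
Also $h^k(\mu+|\xi|)^m\lesssim\mu$ when $|\xi|\le1/h$. Therefore
\[
\|\partial_tw\|^2+h^{2k}|w|_{H^m(\Omega)}^2+h^{-1}\|f_h-Pf_h\|_{\Gamma_0}^2
\lesssim\sum_\xi\mu|\hat f_h|^2 .
\]
Let $w_h$ be $Qw$ with its boundary nodal values replaced by those of $f_h$. The
replacement costs $O(h^{-1}\|f_h-Qw\|_{\Gamma_0}^2)$, and \eqref{SZ} gives the
result. \qed
\end{proof}

\begin{theorem}[Error in the distance]\label{thm:distance}
Under assumption \ref{ass},
\[
-o(1)\le\E_h-\E\le C\B_h+o(1).
\]
If the meshes are skew, then also $\E_h-\E\ge c\B_h-o(1)$ for some $c>0$. In that
case $\E_h\to\E$ if and only if $\B_h\to0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $u^*$ be the velocity of a geodesic. For small $T$, let
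$\tilde u=u^*$ where $\bar t\ge2T$ and $\tilde u=0$ elsewhere, and put
$\tilde I=\Hs^{\tilde u}g$. By \eqref{exact}, $E(\tilde u,\tilde I)\to\E$ as
$T\to0$, and $E_{\{\bar t\le T\}}(\tilde u,\tilde I)\lesssim T$.

There is $\phi\in C^\infty(\bar\Omega)$ with
$\|D_{\tilde u}(\phi-\tilde I)\|+\|\phi-g\|_\Gamma\le T$. Indeed, a smooth
approximation of $\tilde I^\flat$ in $W$ corresponds to a Lipschitz function on
$\Omega$, which can be approximated in $H^1(\Omega)$. The velocities
$u_h=\pi_h\tilde u\in U_h$ converge strongly to $\tilde u$, and vanish on
$\{\bar t\le T\}$ for small $h$. Let $w_h$ extend $g_h-\Pi\phi|_\Gamma$ as in
lemma \ref{lem:ext}. Since $\langle\Lambda\Pi\phi,\Pi\phi\rangle_\Gamma\to0$,
\[
\|D_{u_h}w_h\|^2=\|\partial_tw_h\|^2\lesssim\B_h+T+o(1).
\]
The cross term between $\Pi\phi$ and $w_h$ is supported in $\{\bar t\le T\}$, so
\[
\E_h\le E(u_h,\Pi\phi+w_h)\le E(\tilde u,\tilde I)+C\B_h+CT+o(1).
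\]
Let $h\to0$ and then $T\to0$.

\emph{Lower bound on all meshes.} Let $(u_h,v_h)$ be discrete minimizers. Along
any subsequence on which $\E_h$ is bounded, we may assume $u_h\rightharpoonup u$
and $v_h^\flat\rightharpoonup I^\flat$ in $W$. Then $I|_\Gamma=g$, and
\eqref{lsc} gives
\begin{equation}\label{bulk}
\lim_{T\to0}\liminf_{h\to0}E_{\{\bar t\ge2T\}}(u_h,v_h)\ge E(u,I)\ge\E .
\end{equation}

\emph{Lower bound on skew meshes.} Since $g_h\to g$, dominated convergence in
\eqref{Bh} gives $h\B_h\to0$. By the upper bound $h\E_h\to0$, so $u_h$ satisfies
(a) for small $h$. Let $10h\le T\le1/4$ with $T\E_h\le1$, and put
\[
b=T+E_{\{\bar t\le2T\}}(u_h,v_h).
\]
Then $\int_0^{2T}\|u_h\|_V\le2$ and $\|v_h(t)\|_\omega\lesssim1$ on $[0,2T]$.
Theorem \ref{thm:reg} gives $\int_0^T\|\Lambda v_h\|_\omega^2\dd t\lesssim b$.
Splitting $f=Pf+(f-Pf)$ and using \eqref{trunc}, the flow of $u_h$ satisfies
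\[
\|\Lambda(f\circ\varphi_t)\|_\omega\lesssim\|\Lambda f\|_\omega+h^k\|f\|_\omega,
\qquad t\le T .
\]
So $w=v_h^\flat$ obeys
\[
\int_0^T\big(\|\Lambda w\|_\omega^2+\|\partial_tw\|_\omega^2\big)\dd t\lesssim b .
\]
The derivative of $\langle\Lambda w,w\rangle_\omega$ is
$2\langle\Lambda w,\partial_tw\rangle_\omega$. Thus for $t\le T$ and any smooth
$f$,
\begin{align*}
\langle\Lambda g_h,g_h\rangle_{\Gamma_0}
&\lesssim b+\langle\Lambda w(t),w(t)\rangle_\omega\\
&\lesssim b+\|\Lambda w(t)\|_\omega\big((Tb)^{1/2}+\|g_h-f\|_{\Gamma_0}\big)
+\|\Lambda f\|_{\Gamma_0}.
\end{align*}
Average over $t\in(0,T)$ and repeat the argument backwards from $\Gamma_1$. This
gives
\begin{equation}\label{layer}
\B_h\le C_1\big(b+T^{-1}\|g_h-f\|_\Gamma^2+\|\Lambda f\|_\Gamma\big),
\end{equation}
with $C_1$ independent of $h$, $T$ and $f$.

It suffices to treat subsequences on which $\E_h$ tends to infinity or is
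bounded. In the first case take $T=1/\E_h$ and $f=0$. Then $\B_h\le C_2\E_h$, and
the claim holds for $c\le1/(2C_2)$. In the second case fix a small $T$, let
$h\to0$, and then let $f\to g$. For $c\le1/C_1$, estimate \eqref{layer} gives
\[
\E_h-c\B_h\ge E_{\{\bar t\ge2T\}}(u_h,v_h)-T-o(1),
\]
and \eqref{bulk} completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:edges}
Suppose assumption \ref{ass} holds.
\begin{enumerate}
\item If $g$ has order $\theta\le1/2$ and is sampled at mesh resolution, then
$\B_h\simeq h^{2\theta-1}$. On skew meshes $\E_h-\E\simeq h^{2\theta-1}$.
\item Let $g_h$ be the $L^2$ projection of the truncation of $g$ to
$|\xi|\le h^{-k/(k+1)}$. Then $\B_h\to0$ and $\E_h\to\E$, for every
$g\in L^2(\Gamma)$ and without skewness.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\sum_{|\xi|\ge2^j}|\hat g|^2\lesssim2^{-2j\theta}$. Summing
dyadically and using $2\theta<m$ gives $h\B_h\lesssim h^{2\theta}$. Conversely,
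$h^2\|\Lambda g_h\|_\Gamma^2\le h\B_h$. Taking $f=Pg_h$ in the definition of
$\K$, we get for fixed $L\ge1$ and small $h$
\[
(Lh)^\theta\lesssim\K(g,Lh)\lesssim h^\theta+L^m\big((h\B_h)^{1/2}+h^m\big),
\]
with constants independent of $L$. A large $L$ gives the lower bound.

In the second case let $f$ be the truncation. On its frequencies $\lambda\le1$,
and $\lambda\to0$ pointwise. So $\langle\Lambda f,f\rangle_\Gamma\to0$. Finally,
$h^{-1}\|f-g_h\|_\Gamma^2\lesssim h^{2m-1}|f|_{H^m}^2\lesssim h\|g\|_\Gamma^2$.
\qed
\end{proof}

In particular, on skew meshes an image with edges, sampled at mesh resolution,
stays at a positive computed distance from itself.

\subsubsection{The Geodesics}

We now show that the excess energy does not affect the limit of the minimizers.
The condition $h/\tau\to0$ enters through the next lemma.

\begin{lemma}[Approximation]\label{lem:approx}
Let $R<\infty$, $\tau>0$ and $h/\tau\to0$. Let $u_h\in U_h$,
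$u_h\rightharpoonup u$, $I\in G(u)$ and $\eps>0$. There are $p_h\in G_h$ with
\[
\limsup_{h\to0}\big(\|p_h^\flat-I^\flat\|_W+\|p_h-I\|+\|p_h-I\|_\Gamma\big)
\le\eps,
\]
where $p_h$ is pulled back by the flow of $u_h$.
\end{lemma}

\begin{proof}
Choose $\psi\in C^\infty(\bar\Omega)$ close to $I^\flat$ in $W$. Define $\phi_h$
by $\phi_h^\flat=\psi$, using the flow of $u_h$. The flows converge, so $\phi_h$
has the stated properties. It remains to show that $\phi_h-\Pi\phi_h\to0$ in
$H^1(\Omega)$, for then $p_h=\Pi\phi_h$ will do.

The functions $\nabla\phi_h$ and $D_{u_h}\phi_h$ converge uniformly to continuous
limits, and $\partial_t\phi_h=D_{u_h}\phi_h-u_h\cdot\nabla\phi_h$. On elements
contained in one time step, the oscillation of the space-time gradient of
$\phi_h$ therefore tends to zero uniformly. So does the gradient of the
interpolation error. On the other elements this gradient is bounded, and their
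total volume is $O(h/\tau)$. \qed
\end{proof}

\begin{theorem}[Convergence of geodesics]\label{thm:geodesics}
Let assumption \ref{ass} hold with $R<\infty$, $\tau>0$ and $h/\tau\to0$.
Suppose that the meshes are skew or that $\B_h$ is bounded. Then every sequence
of discrete minimizers $(u_h,v_h)$ has a subsequence that converges strongly in
$L^2([0,1],V)\times L^2(\Omega)$ to a geodesic $(u,I)$ from $I_0$ to $I_1$. Along
it, $E_J(u_h,v_h)\to E_J(u,I)$ for every compact interval $J\subset(0,1)$.
\end{theorem}

\begin{proof}
Pass to a subsequence with $u_h\rightharpoonup u$, and put $I=\Hs^ug$. We have
$v_h=\Hs_h^{u_h}g_h$. The functions $D_{u_h}v_h$ are bounded in
$L^2(J\times\omega)$ for every compact $J\subset(0,1)$. This follows from theorem
\ref{thm:stab} on skew meshes, and from theorem \ref{thm:distance} if $\B_h$ is
bounded.

\emph{Step 1: $v_h\to I$ in $L^2(\Omega)$.} Take $p_h$ from lemma
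\ref{lem:approx}, and write $v_h=p_h+e_h+w_h$ as in \eqref{split} with $f=g$.
Since $(\Hs^{u_h}g)^\flat\to I^\flat$ in $W$,
\[
\limsup\big(\|p_h-I\|+\|e_h\|+\|De_h\|+\|w_h\|_\Gamma\big)\lesssim\eps .
\]
On skew meshes theorem \ref{thm:stab} gives $\limsup\|w_h\|\lesssim\eps$. If
$\B_h$ is bounded, then $\limsup\|Dw_h\|\lesssim1$ uniformly in $\eps\le1$, and
lemma \ref{lem:weak} with $T=\eps^2$ gives $\limsup\|w_h\|\lesssim\eps^\alpha$.
Let $\eps\to0$.

\emph{Step 2: a competitor with the same boundary layers.} Let $u^*$ be the
velocity of a geodesic, and fix a small $T$. Let $\mathbf 1$ be the indicator of
$\{\bar t\ge4T\}$, and put
\[
\tilde u_h=\pi_h\big((1-\mathbf 1)u_h+\mathbf 1u^*\big),\qquad
\tilde u=(1-\mathbf 1)u+\mathbf 1u^* .
\]
Then $\tilde u_h\in U_h$ and $\tilde u_h\rightharpoonup\tilde u$. For small $h$
we have $\tilde u_h=u_h$ on $\{\bar t\le3T\}$. Let $\tilde I\in G(\tilde u)$
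equal $I$ on $\{\bar t\le3T\}$ and solve the inner problem on $[3T,1-3T]$. Let
$\tilde p_h$ approximate $\tilde I$ as in lemma \ref{lem:approx}, for the
velocities $\tilde u_h$. Let $\chi$ be one on $\{\bar t\le T\}$, zero on
$\{\bar t\ge2T\}$, and affine in between. Define
\[
\tilde v_h=\tilde p_h+\Pi\big(\chi(v_h-\tilde p_h)\big).
\]
This function equals $v_h$ near $\Gamma$. By \eqref{prod1},
\[
D_{\tilde u_h}\tilde v_h=\chi D_{u_h}v_h+(1-\chi)D_{\tilde u_h}\tilde p_h+r_h,
\]
where $r_h$ is supported in $\{T/2\le\bar t\le3T\}$. Step 1 gives
$\limsup\|r_h\|\lesssim\eps/T$. On the support of $r_h$ the other two terms are
bounded in $L^2$. By convexity,
\[
\|D_{\tilde u_h}\tilde v_h\|^2\le\int_\Omega\chi|D_{u_h}v_h|^2
+\|D_{\tilde u}\tilde I\|^2+C_T\eps+o(1).
\]
Insert this in $E(u_h,v_h)\le E(\tilde u_h,\tilde v_h)$ and recall that $\pi_h$
is a contraction. The possibly unbounded term $\int\chi|D_{u_h}v_h|^2$ cancels,
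as does the kinetic energy on $\{\bar t<4T\}$. Letting $\eps\to0$ leaves
\begin{equation}\label{compare}
\limsup_{h\to0}E_{\{\bar t\ge4T\}}(u_h,v_h)\le
\frac12\int_0^1\|u^*\|_V^2\dd t+\sigma^{-2}\|D_{\tilde u}\tilde I\|^2 .
\end{equation}

\emph{Step 3: the limit.} As $T\to0$ we have $\tilde u\to u^*$, $I(3T)\to I_0$
and $I(1-3T)\to I_1$. By \eqref{exact} on $[3T,1-3T]$, the right-hand side of
\eqref{compare} tends to $\E$. Hence
\[
\limsup E_{J'}(u_h,v_h)\le\E
\]
for every compact interval $J'\subset(0,1)$. By step 1 and the interior bound,
\eqref{lsc} applies on all such intervals. So $E(u,I)\le\E$, and $(u,I)$ is a
geodesic.

For $J\subset J'$, applying \eqref{lsc} on $J'\setminus J$ gives
$\limsup E_J(u_h,v_h)\le\E-E_{J'\setminus J}(u,I)$. The right-hand side tends to
$E_J(u,I)$ as $J'$ exhausts $(0,1)$. Thus $E_J$ converges, and so does each of
its two terms. It follows that $u_h\to u$ strongly in $L^2(J,V)$, and the speed
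limit extends this to $[0,1]$. \qed
\end{proof}

\section{Summary}\label{sec:summary}

A skew space-time mesh forces finite element images of moderate energy to be
smooth across streamlines. The method pays for smoothing the data in two layers
near $t=0$ and $t=1$, and the price is comparable to $\B_h$. For images with
edges sampled at mesh resolution, the computed distance therefore does not
converge to the exact one. The same smoothing makes the forward operator stable
in $L^2$, and under the velocity restrictions of theorem \ref{thm:geodesics} the
computed geodesics converge for all $L^2$ images. The distance can be recovered
by filtering the data as in corollary \ref{cor:edges}.

Several questions remain. We do not know whether the speed limit and the
condition $h/\tau\to0$ can be removed from theorem \ref{thm:geodesics}. Our
results do not cover the non-conforming piecewise affine velocities used in the
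experiments of \cite{BC}, nor locally refined meshes. It would also be useful to
identify the limit of $\E_h-\E$ on periodic or random meshes, where one may
expect an integral over the edges of the two images.

\appendix
\section*{Appendix A.\ Perturbation to a Skew Mesh}

We use the Lov\'asz local lemma \cite{AS}: if each of finitely many events has
probability at most $p$ and is mutually independent of all but at most $N$
others, and $ep(N+1)\le1$, then with positive probability none occurs. It was
used to remove other degeneracies from triangulations in \cite{BDG}.

\begin{proposition}
Let $d\ge2$ and let $\eps>0$ be small in terms of $d$ and $\rho$. In any mesh as
in assumption \ref{ass}, the vertices off $\Gamma$ can be moved by at most
$\eps h$ so that the new mesh has parameters $(1+2\eps)h$ and $\rho/2$ and is
skew, with $\eta$ depending only on $d$, $\rho$ and $\eps$.
\end{proposition}

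\begin{proof}
Rescale so that $h=1$. Displace the vertices off $\Gamma$ independently and
uniformly in balls of radius $\eps$. The induced piecewise affine map fixes
$\Gamma$ and differs from the identity by a map with Lipschitz constant
$O(\eps/\rho)$. It therefore produces a triangulation with the stated parameters.

Consider two disjoint facets that do not meet $\Gamma$ and were at distance at
most $10$. If we use normals whose lengths are the areas of the facets, then
$|n_F\wedge n_{F'}|^2$ is a nonzero polynomial in the $2(d+1)$ vertices. After a
translation these vertices range over a fixed bounded set. The part of this set
where the polynomial is less than $\delta$ has measure tending to zero with
$\delta$. Hence the probability that $|n_F\wedge n_{F'}|<\eta$ for the unit
normals tends to zero with $\eta$, uniformly over all pairs and meshes. Each pair
shares vertices with a bounded number of other pairs, so the local lemma applies
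when $\eta$ is small. \qed
\end{proof}

\end{document}
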